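# LINEAR VECTOR OPTIMIZATION. LIPSCHITZ COVERS OF THE EXCEPTIONAL SET AND SEGMENTS ON CONVEX SURFACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Fix a continuous system of linear inequalities in $\mathbf R^N$ which is indexed by a compact Hausdorff space $T$ and satisfies the Slater condition. We study the set of $l$-tuples of linear objectives for which some weakly efficient point is not efficient. This set is $\sigma$-porous for all such systems if and only if $T$ is scattered, or $l\le2$, or $N\le2$. It is covered by countably many Lipschitz images of $\mathbf R^{Nl-1}$ for all such systems if and only if $T$ is scattered, or $l\le2$, or $N\le3$. The main step is to construct, for every $N\ge4$, a convex body in $\mathbf R^N$ such that the directions of its boundary segments cannot all be covered by countably many Lipschitz images of $\mathbf R^{N-2}$. Thus McMinn's covering theorem of 1960 fails in every dimension above three.

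**0. Introduction.** For a fixed closed convex feasible set, the linear objectives with more than one minimizer lie on countably many Lipschitz hypersurfaces [3]. Many other generic results of scalar optimization have been sharpened from first category to $\sigma$-porosity [4,5]. For vector problems Todorov [1] proposed, as the counterpart of uniqueness, that the efficient and the weakly efficient sets coincide. We determine exactly when the scalar description of the exceptional set carries over to this property.

We use the setting of [1]. The index set $T$ is a nonempty compact Hausdorff space. A problem is a point
$$\sigma=(B,b,P)\in\Theta=C(T)^N\times C(T)\times\mathbf R^{Nl},\qquad P=(p_1,\dots,p_l),$$
and $\Theta$ carries the supremum norm. The map $P(x)=(\langle p_1,x\rangle,\dots,\langle p_l,x\rangle)$ is minimized, in the coordinatewise order, over
$$Z=Z(B,b)=\{x\in\mathbf R^N:\langle B(t),x\rangle\le b(t)\text{ for all }t\in T\}.$$
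The *Slater condition* means that some point satisfies all these inequalities strictly.

**Definition 0.1.** *A point $x\in Z$ is efficient if no $y\in Z$ has $P(y)\le P(x)$ and $P(y)\ne P(x)$. It is weakly efficient if no $y\in Z$ has $\langle p_i,y\rangle<\langle p_i,x\rangle$ for all $i$. The problem is "nice" if all its weakly efficient points are efficient. The exceptional set $\mathcal N(Z)\subset\mathbf R^{Nl}$ consists of those $P$ for which the problem is not "nice".*

**Definition 0.2.** *A metric space is $\sigma$-$n$-rectifiable if it is a countable union of Lipschitz images of subsets of $\mathbf R^n$.*

No null set may be discarded in this definition. The property passes to subsets and to Lipschitz images. For a subset of a Euclidean space it amounts to being covered by countably many Lipschitz images of $\mathbf R^n$.

**Definition 0.3.** *A set $A$ is porous at a point $a$ if, for some $c>0$ and for arbitrarily small $r>0$, the ball of radius $r$ about $a$ contains an open ball of radius $cr$ which misses $A$. A set is porous if it is porous at each of its points. It is $\sigma$-porous if it is a countable union of porous sets.*

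A *Lipschitz hypersurface* in $\mathbf R^{n+1}$ is the graph of a Lipschitz function over a hyperplane. It is both porous and $\sigma$-$n$-rectifiable. The space $T$ is *scattered* if each of its nonempty subsets has a relatively isolated point.

Todorov showed that for finite $T$ the problems which are not "nice" form a set of first category in $\Theta$ [1, Theorem 2.7]. Generic continuity of the solution maps is treated further in [2]. Our main result, Theorem 2.7, gives the following classification for fixed constraints satisfying the Slater condition.

| | $\mathcal N(Z)$ always $\sigma$-porous | $\mathcal N(Z)$ always $\sigma$-$(Nl-1)$-rectifiable |
|---|---|---|
| $T$ scattered, or $l\le2$, or $N\le2$ | yes | yes |
| $T$ not scattered, $l\ge3$, $N=3$ | no | yes |
| $T$ not scattered, $l\ge3$, $N\ge4$ | no | no |

Behind this table lies the set $\operatorname{Dir}K$ of unit vectors parallel to nondegenerate segments in the boundary of a closed convex set $K\subset\mathbf R^N$. McMinn [6] proved that it is $\sigma$-1-rectifiable for $N=3$. Ewald, Larman and Rogers [7] proved that it always has $\sigma$-finite Hausdorff measure $\mathcal H^{N-2}$, and Fu, Pokorný and Rataj [8] refined this to Minkowski content. Pavlica and Zajíček [9] related $\operatorname{Dir}K$ to differences of convex functions. They also found a body in $\mathbf R^3$ for which $\operatorname{Dir}K$ is not covered by countably many simple arcs with half-tangents everywhere.

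Pokorný and Rataj [10, Problem 10.1] record the rectifiability of $\operatorname{Dir}K$ as a long-standing open problem. Theorem 1.5 answers it negatively for every $N\ge4$, with rectifiability understood as in McMinn's theorem and Definition 0.2. We make no claim about the weaker version in which an $\mathcal H^{N-2}$-null set may be discarded.

**1. Segments on convex surfaces.** We first recall the two positive results that will be used.

**Theorem 1.1** ([6]; see also [9]). *If $K\subset\mathbf R^3$ is a convex body, then $\operatorname{Dir}K$ is $\sigma$-1-rectifiable.*

The same holds for every closed convex $K\subset\mathbf R^3$. If $K$ has interior points, intersect it with large balls. Otherwise $\operatorname{Dir}K$ lies on a circle.

**Theorem 1.2** ([8, Theorem A]). *Let $K\subset\mathbf R^N$, $N\ge2$, be closed and convex. Consider the pairs of unit vectors $(d,n)$ such that a nondegenerate segment of $K$ with direction $d$ lies in a supporting hyperplane with outer normal $n$. They form a set of $\sigma$-finite $(N-2)$-dimensional Minkowski content, and hence of $\sigma$-finite $\mathcal H^{N-2}$ measure.*

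An obstruction to Lipschitz covering must therefore be finer than dimension. Ours comes from the room needed to keep preimages apart. For results in the opposite direction, where Lipschitz parametrizations are built from packings or from dimension bounds, see [14,15].

Put $\delta_j=1/((j+10)\ln^2(j+10))$ for $j\ge1$. Then
$$\delta_j<\tfrac1{10},\qquad\sum\delta_j<\infty,\qquad\sum\delta_j^{\,\alpha}=\infty\quad(0<\alpha<1).$$
Given integers $M_j\ge2$ and numbers $1=r_0>r_1>\dots>0$, let $\Omega=\prod_{j\ge1}\{1,\dots,M_j\}$. Set $\operatorname{dist}(\omega,\omega')=r_j$ when $j$ is the first place where $\omega$ and $\omega'$ differ. We shall require that, for some $c>0$ and all $j\ge1$,
$$r_j\le\delta_jr_{j-1},\qquad M_1\cdots M_j\,r_j^2\ge c\,\delta_j.\tag{1}$$

**Lemma 1.3.** *If (1) holds, then for every integer $k\ge0$ the space $\Omega\times[0,1]^k$ is not $\sigma$-$(k+2)$-rectifiable.*

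Proof. Put $n=k+2$ and use the maximum metric on the product.

We first construct a compact set $E\subset[0,1]$, starting from the unit interval, of length $\ell_0=1$. At step $j$ cut each interval into $q_j=\lfloor\delta_j\ell_{j-1}/r_j\rfloor$ equal parts. From each part keep the initial closed subinterval of length $\ell_j=(1-\delta_j)\ell_{j-1}/q_j$. Induction and (1) give
$$q_j\ge1,\qquad r_j\le\ell_j\le2r_j/\delta_j\le 2r_{j-1}.$$
The intervals of step $j$ are at mutual distance at least $r_j$. Their number is $\ell_j^{-1}\prod_{i\le j}(1-\delta_i)\ge c_1\delta_j/r_j$, with $c_1>0$. Let $E$ consist of the points kept at every step.

Put $Y=\Omega\times E^k$. A *block* of level $j$ is a subset of $Y$ obtained by fixing the first $j$ symbols of $\omega$ and an interval of step $j$ in each of the other coordinates. The blocks form a base of the compact space $Y$. Distinct blocks of level $j$ are at distance at least $r_j$. Their number $H_j$ satisfies
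$$H_jr_j^n\ge c_2\,\delta_j^{\,n-1},\qquad c_2>0,\tag{2}$$
and each of them contains $H_{j+1}/H_j$ blocks of level $j+1$.

Suppose that $Y$ is $\sigma$-$n$-rectifiable. We may take the domains of the Lipschitz maps bounded and extend the maps to their closures. By Baire's theorem some block $C_0$, of level $j_0\ge1$, is contained in $\varphi(A)$, where $A\subset\mathbf R^n$ is compact and $\varphi:A\to Y$ is Lipschitz. After dilating $A$ we may assume that $\varphi$ is 1-Lipschitz.

For a block $C\subset C_0$ of level $j\ge j_0$, let $U(C)$ be the open $r_j/2$-neighbourhood of $\varphi^{-1}(C)$ in $\mathbf R^n$. Let $V_j$ be the least volume of these sets at level $j$. The sets $U(C')$, for the blocks $C'\subset C$ of level $j+1$, are pairwise disjoint. The $r_j/4$-neighbourhood of their union lies in $U(C)$. The Brunn–Minkowski inequality gives
$$V_j^{1/n}\ge\Bigl(\frac{H_{j+1}}{H_j}V_{j+1}\Bigr)^{1/n}+c_3r_j,$$
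where $c_3>0$ depends only on $n$. Multiply by $H_j^{1/n}$, sum over $j$ and use (2):
$$(H_{j_0}V_{j_0})^{1/n}\ge c_3c_2^{1/n}\sum_{j\ge j_0}\delta_j^{(n-1)/n}=\infty.$$
This is impossible, because $A$ is bounded. □

We now place such a space among the directions of boundary segments. The set $\{y\in\mathbf R^4:y_3>0,\ y_4\ge y_1^2/y_3\}$ has two-dimensional faces, indexed by $\lambda=y_1/y_3$. We shall draw disjoint segments in these faces and bend the boundary slightly along them. Varying the slopes at step $j$ uses up a fraction of order $\delta_j$ of each face, and these losses are summable. Slopes in different faces can be chosen independently. This spreads the directions over an area of order $\delta_j$, as (1) requires.

For an affine function $A(u,v)=\xi u+\gamma v+\mu$ put $\|A\|=|\xi|+2|\gamma|+|\mu|$. This norm bounds $|A|$ on $\Pi_0=[0,1]\times[1,2]$.

**Proposition 1.4.** *There are a space $\Omega$ satisfying (1), continuous functions $\lambda,a,w:\Omega\to[0,1]$ with $a+2w\le1$, and a continuous family of affine functions $A_\omega(u,v)=\xi u+\gamma v+\mu$ with $\|A_\omega\|\le1/2$, which have the following properties. Let $\omega\ne\omega'$, put $r=\operatorname{dist}(\omega,\omega')$, and mark values at $\omega'$ by primes. Then*
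$$(\lambda-\lambda')^2+(A_{\omega'}-A_\omega)(a'+w'v,\,v)>0\qquad(1\le v\le2).\tag{3}$$
*Moreover, after interchanging $\omega$ and $\omega'$ if necessary, either*
$$|\xi-\xi'|\le r\quad\text{and}\quad\max\{|\lambda-\lambda'|,|w-w'|\}\ge r,\tag{4}$$
*or*
$$(\xi-\xi')w+\gamma-\gamma'\ge r.\tag{5}$$

Proof. We construct a tree of *cells*. A cell of generation $j$ consists of a closed interval $J$ of length $s_j$, an affine function $A$, and a parallelogram
$$\Pi=\{(u,v):1\le v\le2,\ \ \bar a\le u-\bar wv\le\bar a+h_j\}.$$
We call $\bar w$ its slope. Generation $0$ has the single cell with $J=[0,1]$, $A=0$ and $\Pi=\Pi_0$. We put $s_0=h_0=r_0=1$ and $\eta_0=1/2$. The number $\eta_j$ will bound the total change of $A$ after generation $j$.

Suppose that generation $j-1$ has been built, and write $\delta=\delta_j$, $s=s_{j-1}$. Make the following choices in order, using the same numbers for all its cells.

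1. Choose an integer $n\ge2$ such that $h=h_{j-1}/n\le\min\{s,r_{j-1}\}$. For each cell put
$$\zeta=u-\bar wv-\bar a,\qquad L_i=i\zeta-\tfrac12i(i+1)h\quad(0\le i<n).$$
2. Choose $\varepsilon>0$ such that $\varepsilon\|L_i\|\le2^{-j}\eta_{j-1}$ for all these finitely many functions.
3. Choose an integer $m\ge\max\{2,1/\varepsilon\}$ and put $\nu=m^2\lceil s/(\delta h)\rceil$.

Define
$$M_j=n\nu,\qquad s_j=(1-\delta)\frac s\nu,\qquad h_j=(1-5\delta)h,\qquad r_j=\frac{\delta h}{4m},$$
$$\eta_j=\tfrac14\min\{\eta_{j-1},\,r_j,\,(\delta s/\nu)^2\}.$$
These choices give
$$\frac{m^2s}{\delta h}\le\nu\le\frac{2m^2s}{\delta h},\qquad\varepsilon\delta h\ge4r_j.\tag{6}$$

Each cell has $M_j$ children, labelled $(i,k)$ with $0\le i<n$ and $0\le k<\nu$. The interval of the child $(i,k)$ starts at $\min J+ks/\nu$. Its function is $A+\varepsilon L_i$. Its parallelogram has the parameters
$$\bar a+ih\qquad\text{and}\qquad\bar w+\delta h\,(1+[k]/m),$$
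where $[k]$ is the remainder of $k$ modulo $m$. The slope increases by an amount between $\delta h$ and $2\delta h$. Hence on the parallelogram of this child
$$ih+\delta h\le\zeta\le(i+1)h-\delta h.\tag{7}$$
In particular the parallelograms are nested. Since $L_i-L_{i-1}=\zeta-ih$, it also follows that, on the same parallelogram,
$$L_i-L_{i'}\ge\delta h\qquad(i'\ne i).\tag{8}$$

The first condition in (1) holds because $h\le r_{j-1}$. For the second, note that
$$M_1\cdots M_j\,s_jh_j=\prod_{i\le j}(1-\delta_i)(1-5\delta_i)\ge c_0>0\quad\text{for all }j\ge0.$$
By (6), therefore,
$$M_1\cdots M_j\,r_j^2\ge\frac{\delta_j}{16}\,M_1\cdots M_{j-1}\,s_{j-1}h_{j-1}\ge\frac{c_0\delta_j}{16}.$$

Identify $\Omega$ with the set of infinite branches of the tree. Along a branch $\omega$ the intervals shrink to a point $\lambda$. The parameters $\bar a,\bar w$ increase to limits $a,w$, and the segment $\{(a+wv,v):1\le v\le2\}$ lies in every parallelogram of the branch. The affine functions converge to some $A_\omega$. If $\bar w$ and $A$ belong to the cell of generation $j$ on this branch, then
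$$0\le w-\bar w\le r_j,\qquad\|A_\omega-A\|\le\eta_j.\tag{9}$$
For the first estimate apply (7), at step $j+1$, to the two ends of the limit segment. The second follows from choice 2. All the limits are uniform, so they depend continuously on $\omega$. They satisfy the stated bounds.

Now let $\omega$ and $\omega'$ first differ at step $j$, where they pass to the children $(i,k)$ and $(i',k')$. We use the notation of that step.

Suppose that $i\ne i'$. By (6), (8) and (9) the left side of (3) is at least $4r_j-2\eta_j>0$. Name the two branches so that $i>i'$. The linear part of $\varepsilon(L_i-L_{i'})$ takes at $(w,1)$ the value
$$\varepsilon(i-i')(w-\bar w)\ge\varepsilon\delta h\ge4r_j,$$
where $\bar w$ is the slope of the common parent. Later steps change this value by at most $2\eta_j$. This proves (5).

Suppose that $i=i'$. Then $\|A_\omega-A_{\omega'}\|\le2\eta_j\le r_j$. Since $k\ne k'$, we have $(\lambda-\lambda')^2\ge(\delta s/\nu)^2\ge4\eta_j$, and (3) follows. If $[k]\ne[k']$, the slopes of the two children differ by at least $4r_j$, so $|w-w'|\ge r_j$ by (9). If $[k]=[k']$, then $|k-k'|\ge m$, and (6) gives $|\lambda-\lambda'|\ge(m-1)s/\nu\ge r_j$. This proves (4). □

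**Theorem 1.5.** *For every $N\ge4$ there is a convex body $K\subset\mathbf R^N$ such that $\operatorname{Dir}K$ is not $\sigma$-$(N-2)$-rectifiable.*

Proof. With the data of Proposition 1.4 put
$$G_\omega(y)=y_4-2\lambda y_1+\lambda^2y_3-A_\omega(y_2,y_3),$$
$$K_4=\{y\in[-3,3]^4:G_\omega(y)\ge0\text{ for all }\omega\in\Omega\}.$$
The set $K_4$ is compact and convex, and $(0,0,0,1)$ is an interior point. Consider the segments
$$y(\omega,v)=\bigl(\lambda v,\ a+wv,\ v,\ \lambda^2v+A_\omega(a+wv,v)\bigr),\qquad1\le v\le2.$$
They lie in $[-3,3]^4$, and
$$G_\omega(y(\omega',v))=v(\lambda-\lambda')^2+(A_{\omega'}-A_\omega)(a'+w'v,v).\tag{10}$$
This vanishes for $\omega=\omega'$ and is positive otherwise, by (3). Hence $y(\omega,\cdot)$ is a segment in the boundary of $K_4$. It is parallel to
$$d(\omega)=(\lambda,\ w,\ 1,\ \lambda^2+\xi w+\gamma).$$

We claim that
$$\operatorname{dist}(\omega,\omega')\le4\|d(\omega)-d(\omega')\|_\infty.\tag{11}$$
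In case (4) this is immediate. In case (5) it follows from the identity
$$(\xi-\xi')w+\gamma-\gamma'=(d_4-d_4')-(\lambda^2-\lambda'^2)-\xi'(w-w').$$

Let $K=K_4\times[0,1]^{N-4}$. For all $\omega\in\Omega$ and $\tau\in[0,1]^{N-4}$, its boundary contains a segment parallel to $(d(\omega),\tau)$. These vectors are bounded and have third coordinate 1, so they are Lipschitz functions of the corresponding unit vectors. By (11), $\Omega\times[0,1]^{N-4}$ is a Lipschitz image of a subset of $\operatorname{Dir}K$. Lemma 1.3 completes the proof. □

By Minty's theorem [18], the subdifferential of a convex function on $\mathbf R^2$ has a graph which is a Lipschitz image of $\mathbf R^2$. For a difference of convex functions even countably many such images need not suffice.

**Corollary 1.6.** *There are convex Lipschitz functions $f_1,f_2$ on $\mathbf R^2$ such that the graph of $\nabla f_2-\nabla f_1$, taken over the points where both gradients exist, is not $\sigma$-2-rectifiable.*

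Proof. For $v=1,2$ let $f_v(x)$ be the maximum of $x_1y_1+x_2y_2-y_4$ over the points $y=y(\omega',v)$, $\omega'\in\Omega$. By (10), at $x=(2\lambda,\xi)$ the maximum is attained only for $\omega'=\omega$. So $f_v$ is differentiable there, with
$$f_v(x)=(\lambda^2-\gamma)v-\mu,\qquad\nabla f_v(x)=(\lambda v,\,a+wv).$$
For $f=f_2-f_1$ this gives $d(\omega)=(\nabla f(x),\,1,\,\langle x,\nabla f(x)\rangle-f(x))$. By (11), $\Omega$ is a Lipschitz image of a bounded subset of the graph. Apply Lemma 1.3 with $k=0$. □

We turn to porosity, which fails already in dimension three. The next lemma uses the nested-set argument of Foran [11]; see also [12]. A plane curve of finite length which is not $\sigma$-porous was found by Zelený [13]. We need a thinner set.

Let $\Sigma$ be the set of sequences $m=(m_i)_{i\ge1}$ in $\mathbf Z^2$ such that $\sum_{i\le j}\|m_i\|_\infty\le\sqrt j$ for all $j$. Put
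$$z(m)=\sum_i2^{-i}m_i,\qquad S=z(\Sigma)\subset\mathbf R^2.$$
By a *box* we mean a product of nondegenerate compact intervals.

**Lemma 1.7.** *For every $k\ge0$ and every box $Q\subset\mathbf R^k$, the set $S\times Q$ is not $\sigma$-porous in $\mathbf R^{k+2}$. Moreover, there are a function $\lambda:\Sigma\to[0,1/4]$ and a constant $C$ such that*
$$\|z(m)-z(m')\|_\infty\le C(\lambda(m)-\lambda(m'))^2\qquad(m,m'\in\Sigma).$$

Proof. Let $\pi$ be a word of length $p\ge0$ over $\mathbf Z^2$. Let $\psi$ be a nondecreasing unbounded sequence with $0\le\psi(j)\le\sqrt j$. Denote by $S(\pi,\psi)$ the set of sums $z(m)$, where $m$ begins with $\pi$ and
$$\sum_{p<i\le j}\|m_i\|_\infty\le\psi(j)\quad\text{for all }j>p.$$
These sets are nonempty and compact, and $S$ is one of them. They have two further properties.

(a) Every nonempty relatively open subset of $S(\pi,\psi)$ contains a set $S(\pi',\psi')$. Indeed, take a point $z(m)$ of the subset, with $m$ as above. Let $\pi'=(m_1,\dots,m_{p'})$ with $p'$ large, and let $\psi'$ be the positive part of $\psi-\sum_{p<i\le p'}\|m_i\|_\infty$.

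(b) The set $S(\pi,\psi)$ is not porous at any point $z$ of its subset $S(\pi,\psi/2)$. Indeed, it contains all points $z+2^{-j}e$ with $j>p$, $e\in\mathbf Z^2$ and $\|e\|_\infty\le\psi(j)/2$. Since $\psi(j)\to\infty$, these points fill the ball of radius $r$ about $z$ with mesh $o(r)$ as $r\to0$.

Let $F=S(\pi,\psi)\times Q'$, where $Q'$ is a box, and let $A$ be a porous set. We claim that $F$ contains a set of the same form which misses $A$. If $F\not\subset\overline A$, this follows from (a). If $F\subset\overline A$, take a box $Q''$ in the interior of $Q'$. By (b), $A$ is not porous at any point of $S(\pi,\psi/2)\times Q''$, so none of these points belongs to $A$.

Given porous sets $A_1,A_2,\dots$, we thus obtain a decreasing sequence of nonempty compact subsets of $S\times Q$, the $j$-th of which misses $A_j$. A point of their intersection lies in no $A_j$. This proves the first assertion.

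The elements of $\Sigma$ have at most $(8j+1)^{\sqrt j}$ different initial words of length $j$. Order $\mathbf Z^2$ linearly and order these words lexicographically. Let $R_j(m)$ be the rank of $(m_1,\dots,m_j)$. The function $\lambda_0=\sum_j2^{-j/4}R_j$ is bounded. If $m$ and $m'$ first differ at place $j$, then
$$|\lambda_0(m)-\lambda_0(m')|\ge2^{-j/4},\qquad\|z(m)-z(m')\|_\infty\le\sum_{i\ge j}2^{1-i}\sqrt i\le C_02^{-j/2}.$$
A small positive multiple of $\lambda_0$ is the required function. □

**Theorem 1.8.** *There is a convex body $K_3\subset\mathbf R^3$ such that $\operatorname{Dir}K_3$ is not $\sigma$-porous in the unit sphere.*

Proof. For $m\in\Sigma$ write $\lambda=\lambda(m)$ and $(w,c)=\varepsilon z(m)$. By Lemma 1.7 we can fix $\varepsilon>0$ so small that always $|w|,|c|\le1$ and
$$|w-w'|+|c-c'|\le(\lambda-\lambda')^2.$$
Put
$$G_m(y)=y_3-2\lambda y_1+(2\lambda w-c)y_2+\lambda^2,$$
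$$K_3=\{y\in[-3,3]^3:G_m(y)\ge0\text{ for all }m\in\Sigma\}.$$
This is a convex body with interior point $(0,0,1)$. The segments $y(m,v)=(\lambda+wv,\ v,\ \lambda^2+cv)$, $0\le v\le1$, satisfy
$$G_m(y(m',v))=(\lambda-\lambda')^2+v\bigl(c'-c-2\lambda(w'-w)\bigr)\ge0,$$
with equality for $m=m'$. Hence the boundary of $K_3$ contains a segment parallel to $(w,1,c)$ for every $(w,c)\in\varepsilon S$. Diffeomorphisms preserve $\sigma$-porosity, so Lemma 1.7 applies. □

**2. Properties of the exceptional set.** We shall use the following known facts.

**Theorem 2.1.**

(a) ([1, Theorem 1.5]) *A point of $Z$ is weakly efficient if and only if it minimizes $\sum\alpha_i\langle p_i,\cdot\rangle$ over $Z$ for some nonzero $\alpha\ge0$.*

(b) ([17]) *Under the Slater condition, if $x$ minimizes $\langle n,\cdot\rangle$ over $Z$, then $-n$ is a finite nonnegative combination of vectors $B(t)$ with $\langle B(t),x\rangle=b(t)$.*

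(c) ([3]) *The points where a finite convex function on $\mathbf R^N$ is not differentiable lie on countably many Lipschitz hypersurfaces.*

(d) ([16]) *If $T$ is scattered, every continuous real function on $T$ has countable range. Otherwise $T$ can be mapped continuously onto $[0,1]$.*

Let $\mathcal N'(Z)$ be the set of those $P$ for which there are a weakly efficient point $x$ and a point $y\in Z$ with $y\ne x$ and $P(y)\le P(x)$. Clearly $\mathcal N(Z)\subset\mathcal N'(Z)$.

**Lemma 2.2.** *For such $P,x,y$ put $d=y-x$. There are a nonempty set $I\subset\{1,\dots,l\}$ and numbers $\alpha_i>0$, $i\in I$, with the following properties: $\langle p_i,d\rangle=0$ for $i\in I$, and every point of $[x,y]$ minimizes $\langle n,\cdot\rangle$ over $Z$, where $n=\sum_{i\in I}\alpha_ip_i$. If $P(y)\ne P(x)$, then $|I|<l$.*

Proof. Take $\alpha$ for $x$ from Theorem 2.1(a), and let $I$ be its support. The numbers $\alpha_i\langle p_i,d\rangle$ are nonpositive and their sum is nonnegative, so they all vanish. The assertions follow. □

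For a proper linear subspace $V\subset\mathbf R^N$, let $X(V,I)$ be the set of those $P$ for which the classes of the vectors $p_i$, $i\in I$, in $\mathbf R^N/V$ are linearly dependent and do not span $\mathbf R^N/V$. This says that a matrix fails to have maximal rank. Hence $X(V,I)$ is a proper algebraic subset of $\mathbf R^{Nl}$, and it lies on countably many Lipschitz hypersurfaces. If $n=0$ in Lemma 2.2, then $P\in X(\{0\},I)$. This is always the case for $N=1$.

The next statement removes the finiteness of $T$ from Todorov's theorem. It is a direct consequence of Theorem 1.2.

**Proposition 2.3.** *For all $T,N,l$ and all $(B,b)$, the set $\mathcal N'(Z)$ has $\sigma$-finite $\mathcal H^{Nl-1}$ measure. The problems which are not "nice" form a set of first category in $\Theta$.*

Proof. It suffices to consider the case $n\ne0$ of Lemma 2.2, with $I$ fixed. The pair $(d/\|d\|,-n/\|n\|)$ belongs to the set in Theorem 1.2. Fix $i_0\in I$ and normalize $\alpha_{i_0}=1$. Then $P$ is determined by this pair together with:

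- the number $\|n\|$;
- the numbers $\alpha_i$ and the vectors $p_i\in d^\perp$, for $i\in I\setminus\{i_0\}$;
- the vectors $p_i$, for $i\notin I$.

These are $1+(l-1)N$ further real parameters. The dependence is smooth once bases of $d^\perp$ are chosen smoothly on small pieces of the sphere. Since $(N-2)+1+(l-1)N=Nl-1$, the first assertion follows.

Let $\Theta_0\subset\Theta$ be the open set where the Slater condition holds. Infeasible problems are "nice". A feasible problem outside $\Theta_0$ lies in the nowhere dense boundary of $\Theta_0$, as one sees by adding a small positive constant to $b$.

For $k\ge1$ let $\Theta_k$ consist of those $\sigma\in\Theta_0$ which have points $x,y$ as in the definition of $\mathcal N'(Z)$ with $\|x\|,\|y\|\le k$ and $\|x-y\|\ge1/k$. This set is closed in $\Theta_0$. Indeed, after passing to convergent subsequences we need only check that the limit point $x$ is weakly efficient. If a feasible point were strictly better in all objectives, we could move it slightly towards a Slater point. It would then be feasible and strictly better in the approximating problems too, a contradiction.

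For fixed $(B,b)$ the section of $\Theta_k$ is Lebesgue null, so $\Theta_k$ has empty interior. The sets $\Theta_k$, $k\ge1$, cover all problems in $\Theta_0$ which are not "nice". □

**Proposition 2.4.** *The set $\mathcal N(Z)$ lies on countably many Lipschitz hypersurfaces if $l\le2$, or if $N\le2$, or if $T$ is scattered and the Slater condition holds. If $N=3$, it is $\sigma$-$(3l-1)$-rectifiable.*

Proof. Let $P\in\mathcal N(Z)$ and apply Lemma 2.2, with $|I|<l$. The case $n=0$ has been dealt with, so let $n\ne0$.

If $I=\{i\}$, then $\langle p_i,\cdot\rangle$ has two minimizers on $Z$. For a large integer $k$, the support function of $\{x\in Z:\|x\|\le k\}$ is therefore not differentiable at $-p_i$. By Theorem 2.1(c), all such $P$ lie on countably many Lipschitz hypersurfaces. This settles $l\le2$.

If $N=2$, the set $\operatorname{Dir}Z$ is countable. So $P$ lies on one of countably many hyperplanes $\langle p_i,d\rangle=0$.

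Let $T$ be scattered and let the Slater condition hold. Apply Theorem 2.1(b) at the midpoint of $[x,y]$. The vectors $B(t)$ which occur are orthogonal to $d$, because both $x$ and $y$ are feasible. Their span $V$ contains $n$ and is contained in $d^\perp$. Hence $P\in X(V,I)$. By Theorem 2.1(d) only countably many subspaces $V$ can occur.

Finally let $N=3$. It remains to treat $|I|\ge2$. Two of the vectors $p_i$ then lie in $d^\perp$. Thus $P$ is, locally, a smooth function of $d/\|d\|\in\operatorname{Dir}Z$ and of $2+2+3(l-2)=3l-2$ real parameters. Theorem 1.1 gives the result. □

We now pass from boundary segments to objectives. The definition of $\mathcal N(K)$ makes sense for any convex body $K$. Below, $\bar p_i$ denotes the vector of the first $N_0$ coordinates of $p_i$.

**Lemma 2.5.** *Let $l\ge3$ and $N\ge N_0$, and let $K\subset\mathbf R^{N_0}$ be a convex body. Suppose that a nondegenerate segment of $K$, parallel to $d$, consists of minimizers of $\langle q+\xi e,\cdot\rangle$ over $K$, where $q,e\perp d$ and $|\xi|\le1/2$. If $g\in[1,2]^4$ and*
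$$\bar p_1=g_1q+g_2e,\qquad\bar p_2=g_3q-g_4e,\qquad\langle\bar p_i,d\rangle>0\quad(i\ge3),\tag{12}$$
*then $P\in\mathcal N(K\times[0,1]^{N-N_0})$.*

Proof. Since $-g_4/g_3\le\xi\le g_2/g_1$, we have $q+\xi e=\alpha_1\bar p_1+\alpha_2\bar p_2$ with $\alpha_1,\alpha_2\ge0$ not both zero. Choose a point of $[0,1]^{N-N_0}$ which minimizes the functional formed by the remaining coordinates of $\alpha_1p_1+\alpha_2p_2$. Its product with the given segment consists of minimizers of $\langle\alpha_1p_1+\alpha_2p_2,\cdot\rangle$, and hence of weakly efficient points. Along this segment the first two objectives are constant, and all the others decrease strictly in the direction $-d$. So its midpoint is not efficient. □

**Proposition 2.6.** *Let $l\ge3$.*

(a) *For $N\ge3$ the set $\mathcal N(K_3\times[0,1]^{N-3})$ is not $\sigma$-porous.*

(b) *For $N\ge4$ the set $\mathcal N(K_4\times[0,1]^{N-4})$ is not $\sigma$-$(Nl-1)$-rectifiable.*

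Proof. Take $N_0=3$ in (a) and $N_0=4$ in (b). In each case the direction vectors $d$ constructed in Section 1 are bounded and have one fixed coordinate equal to 1. Hence there is a box $Q\subset\mathbf R^{Nl-2N_0}$, for the coordinates of $P$ other than $\bar p_1,\bar p_2$, on which the inequalities in (12) hold for all these $d$.

(a) In the notation of Theorem 1.8 put
$$d=(w,1,c),\qquad q=(0,-c,1),\qquad e=(1,-w,0),\qquad\xi=-2\lambda.$$
Then $q,e\perp d$, and $q+\xi e$ is the gradient of $G_m$. So Lemma 2.5 applies. The map $(w,c,g)\mapsto(\bar p_1,\bar p_2)$ given by (12) is a diffeomorphism of $\mathbf R^2\times(0,\infty)^4$ onto an open subset of $\mathbf R^6$. Indeed, $g$ is read off from the first and third coordinates of $\bar p_1$ and $\bar p_2$, and then
$$q=\frac{g_4\bar p_1+g_2\bar p_2}{g_1g_4+g_2g_3},\qquad e=\frac{g_3\bar p_1-g_1\bar p_2}{g_1g_4+g_2g_3}.\tag{13}$$
The exceptional set thus contains a diffeomorphic image of $S\times[1,2]^4\times Q$. By Lemma 1.7 it is not $\sigma$-porous.

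(b) Use the notation of Theorem 1.5. For $\omega\in\Omega$ and $\theta\in[0,1]$ put
$$\beta=w-\theta\lambda,\qquad\kappa=2\lambda+\xi\theta,\qquad\rho=-\lambda^2+\xi\beta+\gamma,$$
$$q=(-\kappa,\,0,\,-\rho,\,1),\qquad e=(\theta,\,-1,\,\beta,\,0).$$
Both $q$ and $e$ are orthogonal to $d(\omega)$, and
$$q+\xi e=(-2\lambda,\,-\xi,\,\lambda^2-\gamma,\,1)$$
is the gradient of $G_\omega$. By Lemma 2.5, formula (12) defines a map from
$$\Omega\times[0,1]\times[1,2]^4\times Q\tag{14}$$
onto a bounded subset $X$ of the exceptional set. We show that it has a Lipschitz inverse.

The vector $g$ is read off from the second and fourth coordinates of $\bar p_1$ and $\bar p_2$. By (13), the numbers $\theta,\beta,\kappa,\rho$ are Lipschitz functions of $P\in X$. It remains to recover $\omega$.

Take $\omega\ne\omega'$ with the same value of $\theta$, and put
$$r=\operatorname{dist}(\omega,\omega'),\qquad\Delta=\max\{|\beta-\beta'|,|\kappa-\kappa'|,|\rho-\rho'|\}.$$
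In case (4) we have $|\lambda-\lambda'|\le(\Delta+r)/2$ and $|w-w'|\le\Delta+|\lambda-\lambda'|$. Therefore $r\le(3\Delta+r)/2$, that is, $r\le3\Delta$. In case (5) the identity
$$(\xi-\xi')w+\gamma-\gamma'=\lambda(\kappa-\kappa')+(\rho-\rho')-\xi'(\beta-\beta')-(\lambda-\lambda')^2$$
again gives $r\le3\Delta$.

The functions $\beta,\kappa,\rho$ are Lipschitz in $\theta$, uniformly in $\omega$. For arbitrary $\theta,\theta'$ we therefore obtain $r\le3\Delta+C|\theta-\theta'|$, with an absolute constant $C$.

So the space (14) is a Lipschitz image of $X$. It is the product of $\Omega$ with a box of dimension $1+4+(Nl-8)=Nl-3$. By Lemma 1.3, $X$ is not $\sigma$-$(Nl-1)$-rectifiable. □

The classification now follows.

**Theorem 2.7.** *Let $T$ be a nonempty compact Hausdorff space and let $N,l\ge1$. Let $Z$ range over the feasible sets of the systems $(B,b)\in C(T)^N\times C(T)$ which satisfy the Slater condition.*

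(a) *The following are equivalent:*

- *every $\mathcal N(Z)$ lies on countably many Lipschitz hypersurfaces;*
- *every $\mathcal N(Z)$ is $\sigma$-porous;*
- *$T$ is scattered, or $l\le2$, or $N\le2$.*

(b) *Every $\mathcal N(Z)$ is $\sigma$-$(Nl-1)$-rectifiable if and only if $T$ is scattered, or $l\le2$, or $N\le3$.*

*When one of these properties fails, it fails for a compact $Z$.*

Proof. The stated conditions are sufficient by Proposition 2.4, since Lipschitz hypersurfaces are porous and $\sigma$-$(Nl-1)$-rectifiable.

For necessity suppose that $T$ is not scattered, that $l\ge3$, and that $N\ge3$ in (a) or $N\ge4$ in (b). Let $K\subset\mathbf R^N$ be the corresponding body from Proposition 2.6. A translation does not change $\mathcal N(K)$, so we may assume that $0\in\operatorname{int}K$.

The polar body $K^\circ$ is a continuous image of $[0,1]$. By Theorem 2.1(d) there is a continuous map $B$ of $T$ onto $K^\circ$. Put $b\equiv1$. Then $Z(B,b)=K^{\circ\circ}=K$, and the origin is a Slater point. Proposition 2.6 shows that $\mathcal N(Z)$ is not $\sigma$-porous in case (a), and not $\sigma$-$(Nl-1)$-rectifiable in case (b). □
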